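# Optimal Oracle Inequalities for Large Ensembles of Overlapping Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization with an ℓ₁-type penalty over a large dictionary of reproducing kernel Hilbert spaces is studied with no restriction on the dependence between the spaces. An oracle inequality with leading constant one is proved. For incoherent dictionaries it strengthens the theorem of Koltchinskii and Yuan (2008). For overlapping spaces its remainder is shown to be minimax optimal up to a constant, jointly in the sample size, the number of kernels, the number of families they form, and the smoothness constant of the oracle. For $n^\gamma$ comparable kernels with eigenvalue decay $l^{-2\beta}$ and $\gamma>1/(2\beta+2)$, the optimal rate is $n^{-(2\beta+1)/(2\beta+2)}(\log n)^{1/(2\beta+2)}$.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations with common law $P$ and empirical distribution $P_n$. The instances $X_i$ take values in a measurable space $S$ and have law $\Pi$. For a nonnegative loss $\ell(y,u)$, convex in $u$, write $(\ell\bullet f)(x,y):=\ell(y,f(x))$. If $f_*$ minimizes the risk over all measurable functions, the excess risk of $f$ is
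$$\mathcal E(f):=P(\ell\bullet f)-P(\ell\bullet f_*).$$
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscripts refer to $L_2(\Pi)$.

All kernels below are measurable, satisfy $K(x,x)\le1$, and generate separable reproducing kernel Hilbert spaces $(\mathcal H_K,\|\cdot\|_K)$. The operator $T_Kv:=\int K(\cdot,x)v(x)\Pi(dx)$ has eigenvalues $\lambda_1(K)\ge\lambda_2(K)\ge\dots$ and satisfies $\langle T_Kv,h\rangle_K=\langle v,h\rangle$ for $h\in\mathcal H_K$. For a dictionary $K_1,\dots,K_N$ we write $\mathcal H_j$, $\|\cdot\|_j$ and $T_j$. The space $\mathcal H:=\mathcal H_1+\dots+\mathcal H_N$ carries the norm
$$\|g\|_{\ell_1}:=\min\Big\{\sum_j\|g_j\|_j:\ g=\sum_jg_j,\ g_j\in\mathcal H_j\Big\}\ge\|g\|_\infty .$$
The estimator of interest is
$$\hat f^\varepsilon\in\operatorname*{argmin}_{g\in\mathcal H}F_n(g),\qquad F_n(g):=P_n(\ell\bullet g)+\varepsilon\|g\|_{\ell_1}.\tag{1.1}$$
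Its components $\hat f_j^\varepsilon$ are taken from a representation attaining the norm.

Koltchinskii and Yuan (2008) compared (1.1) with oracles $f=\sum_{j\in J_f}f_j$ that have $d$ nonzero components of the form $f_j=T_jv_j$. They assumed that $\lambda_l(K_j)\le M_2l^{-2\beta}$ for $j\in J_f$, where $\beta>1/2$. They also imposed an incoherence condition, which gives a constant $\kappa>0$ such that
$$\kappa\sum_{j\in J_f}\|h_j\|^2\le\Big\|\sum_{j=1}^Nh_j\Big\|^2\quad\text{for all }h_j\in\mathcal H_j.\tag{1.2}$$
Put $\zeta(f):=d^{-1}\sum_{j\in J_f}\|v_j\|^2/\|f_j\|_j^2$. For $\varepsilon\gtrsim\sqrt{\log N/n}$, their Theorem 2 states that, with probability at least $1-N^{-A}$,
$$\mathcal E(\hat f^\varepsilon)+2\varepsilon\sum_{j\notin J_f}\|\hat f_j^\varepsilon\|_j\le7\mathcal E(f)+C_1\Big[\frac{d^{(2\beta-1)/(2\beta+1)}}{n^{2\beta/(2\beta+1)}}+\zeta(f)d\varepsilon^2+\frac{A\log N}n\Big].\tag{1.3}$$
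The constant $C_1$ depends, among other things, on a high probability bound $R$ for $\|\hat f^\varepsilon\|_{\ell_1}$.

The closest later result on this estimator is that of Suzuki, Tomioka and Sugiyama (2011). For well specified least squares, an incoherent dictionary and small $d$, they replaced the first remainder term by $dn^{-4\beta/(4\beta+1)}$. This exponent is optimal for one kernel (Caponnetto and De Vito, 2007). Penalties that also contain empirical $L_2$-norms were studied by Meier, van de Geer and Bühlmann (2009), Koltchinskii and Yuan (2010), Raskutti, Wainwright and Yu (2012), Suzuki and Sugiyama (2013), and Tan and Zhang (2019). Their fast rates require independence, restricted eigenvalue or compatibility conditions. Suzuki (2012) avoided such conditions for a Bayesian estimator with fixed design, paying a nonparametric term for each component.

Condition (1.2) fails as soon as a relevant space shares a nonzero element of $L_2(\Pi)$ with another space. It thus excludes standard dictionaries, such as Matérn kernels with several length scales. Our goal is to find the optimal remainder in (1.3) when it is dropped.

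We measure the smoothness of an oracle by the norm $B$ of a dual vector, introduced in Section 2. Under (1.2), $B^2\le\zeta(f)d/\kappa$. The $d$ relevant kernels are grouped into $r$ *families*, each dominated by one kernel with eigenvalue decay $l^{-2\beta}$. The eigenvalue assumption behind (1.3) is the case $r=d$. Define
$$\begin{aligned}\mu_0&:=(nr^{2\beta})^{1/(2\beta+2)},&\mu_1&:=(nB^2r^{4\beta-2})^{1/(4\beta+1)},\\ \mu_2&:=d\wedge\Big(\mu_0\big[\log(e+d/\mu_0)\big]^{1/(2\beta+2)}\Big),\quad&\mu_3&:=(nr^{2\beta-1})^{1/(2\beta+1)}.\end{aligned}$$
We prove that, for $r\le\sqrt n$, the optimal remainder for an ensemble of $d$ kernels is of order
$$\Psi:=\frac{(\mu_1+\mu_2)\wedge\mu_3}{n}.\tag{1.4}$$
It is attained by ℓ₁-penalization, with the factor 7 replaced by 1. For one family and bounded $B$ there are four regimes.

| Number of kernels | Order of $\Psi$ |
|---|---|
| $d\le n^{1/(4\beta+1)}$ | $n^{-4\beta/(4\beta+1)}$ |
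| $n^{1/(4\beta+1)}\le d\le\mu_0$ | $d/n$ |
| $d\ge\mu_0$ and $\log d\le n^{1/(2\beta+1)}$ | $n^{-(2\beta+1)/(2\beta+2)}[\log(e+d/\mu_0)]^{1/(2\beta+2)}$ |
| $\log d\ge n^{1/(2\beta+1)}$ | $n^{-2\beta/(2\beta+1)}$ |

Thus polynomially many comparable kernels, with no sparsity and no incoherence, admit a faster rate than (1.3) gives for $d=1$.

We need a few facts about kernels. Write $K\preceq K'$ if $K'-K$ is nonnegative definite. Then $\|h\|_{K'}\le\|h\|_K$. If $Q=\sum_ic_iQ_i$ with $c_i>0$, then
$$\Big\|\sum_ih_i\Big\|_Q^2\le\sum_i\|h_i\|_{Q_i}^2/c_i\tag{1.5}$$
(see Aronszajn, 1950, for both facts). Also, $\|g\|_{\ell_1}=\min\{\|g\|_K:K\in\operatorname{conv}\{K_j\}\}$ (Micchelli and Pontil, 2005). Finally, let
$$\mathcal N_K(\lambda):=\sum_l\big(1\wedge\lambda_l(K)/\lambda\big).$$
By Ky Fan's principle, $\mathcal N_K(\lambda)$ is the minimum of $\dim U+\lambda^{-1}\operatorname{tr}(\pi_{U^\perp}T_K)$ over finite dimensional subspaces $U\subset L_2(\Pi)$, where $\pi$ denotes orthogonal projection. Taking sums of subspaces gives $\mathcal N_{K+K'}\le\mathcal N_K+\mathcal N_{K'}$.

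## 2 Bounding the dual vector

Call $w\in L_2(\Pi)$ a *dual vector* if $\|T_jw\|_j\le1$ for all $j$, and put
$$\Gamma_w(g):=\|g\|_{\ell_1}-\langle w,g\rangle .$$
For a representation of $g$ attaining its norm,
$$\Gamma_w(g)=\sum_j\big(\|g_j\|_j-\langle T_jw,g_j\rangle_j\big)\ge\sum_j(1-\|T_jw\|_j)\|g_j\|_j\ge0.\tag{2.1}$$
A dual vector with $\Gamma_w(f)=0$ is a *certificate* of $f$. The existence of a certificate is the source condition of Burger and Osher (2004). The set of indices with $\|T_jw\|_j=1$ corresponds to the extended support used for model identification by Garrigos, Rosasco and Villa (2018) and Fadili et al. (2019).

**Theorem 1** *(i) If $\zeta(f)<\infty$ and (1.2) holds, then $f$ has a certificate with $\|w\|^2\le\zeta(f)d/\kappa$ and $T_jw=0$ for $j\notin J_f$.*

*(ii) Suppose that $\bigcap_j\mathcal H_j$ is dense in every $\mathcal H_j$. Let $0\ne f\in\mathcal H$, and let $K\in\operatorname{conv}\{K_j\}$ minimize $\|f\|_K$. If $f=T_Kv$ with $v\in L_2(\Pi)$, then $w=v/\|f\|_K$ is a certificate of $f$.*

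**Proof.** (i) By (1.2), the linear functional
$$\sum_jh_j\mapsto\sum_{j\in J_f}\langle v_j,h_j\rangle/\|f_j\|_j$$
is well defined on a subspace of $L_2(\Pi)$, and its squared norm is at most $\zeta(f)d/\kappa$. Its Riesz representer $w$ satisfies $T_jw=f_j/\|f_j\|_j$ on $J_f$ and $T_jw=0$ elsewhere. Since $\langle w,f\rangle=\sum_j\|f_j\|_j\ge\|f\|_{\ell_1}$, it is a certificate.

(ii) For $h\in\bigcap_j\mathcal H_j\subset\mathcal H_K$ and $t>0$,
$$\|f\|_K=\|f\|_{\ell_1}\le\|f-th\|_K+t\|h\|_j.$$
Differentiation at $t=0$ gives $\langle w,h\rangle=\langle f,h\rangle_K/\|f\|_K\le\|h\|_j$. By density, $\|T_jw\|_j\le1$. Also $\langle w,f\rangle=\|f\|_K=\|f\|_{\ell_1}$. ∎

Part (ii) applies to any dictionary of translation invariant kernels with continuous positive spectral densities, because band-limited functions are dense in each of the spaces. There $\|w\|^2$ is the quantity $\zeta(f)$ computed for the single kernel best suited to $f$. In general, when (1.2) fails, the existence of a certificate is a different assumption from smoothness of the individual components.

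## 3 Oracle inequalities

Fix $\varepsilon,R>0$, an oracle $f\in\mathcal H$ and a dual vector $w$, which need not be a certificate. Put $M:=R\vee\|f\|_\infty$. Let $J\subset\{1,\dots,N\}$ have $d\ge1$ elements. We make the following assumptions.

**A1.** For every $y$, the function $\ell(y,\cdot)$ is $L$-Lipschitz on $[-M,M]$.

**A2.** For some $0<\tau\le L/M$ and all $g$ with $\|g\|_{\ell_1}\le R$,
$$\mathcal E\Big(\frac{f+g}2\Big)\le\frac{\mathcal E(f)+\mathcal E(g)}2-\frac\tau4\|g-f\|^2.$$

**A3.** For some $k\in\{1,\dots,N\}$ and all $j\notin J$,
$$\varepsilon(1-\|T_jw\|_j)\ge50L\sqrt{\frac{\log(eN/k)}n}.$$

**A4.** $J$ is partitioned into nonempty sets $J_1,\dots,J_r$, and there are kernels $\bar K_i$ such that $K_j\preceq\bar K_i$ for $j\in J_i$.

Assumption A2 holds if $\ell''_u\ge2\tau$ on $[-M,M]$, so the losses of Koltchinskii and Yuan (2008) are covered. It also holds for the quantile loss when the conditional density of $Y$ is bounded below on $[-M,M]$. Assumptions A3 and A4 only specify the parameters of the bound: they can always be met by enlarging $J$ and taking $r=d$.

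Call $g$ *admissible* if
$$\|g\|_{\ell_1}\le R\quad\text{and}\quad F_n(g)\le F_n\big((f+g)/2\big).$$
The estimator $\hat f^\varepsilon$ is admissible whenever $\|\hat f^\varepsilon\|_{\ell_1}\le R$, which is the event on which (1.3) is proved. If $\|f\|_{\ell_1}\le R$, a minimizer of $F_n$ over the ball of radius $R$ is always admissible.

Denote $\mathcal N(\lambda):=\sup\{\mathcal N_Q(\lambda):Q\in\operatorname{conv}\{\bar K_i\}\}$ and
$$\Delta(\lambda):=\frac{L^2d}{\tau n}\ \bigwedge\ \min_{0\le p\le d/r}\Big[\frac{L^2pr}{\tau n}\log\frac{ed}{pr}+\frac{\tau R^2\lambda}{p+1}\Big],$$
where $p$ is an integer and $0\log\infty=0$.

**Theorem 2** *There is a numerical constant $C$ such that, under A1–A4, for all $t>0$ and $0<\lambda\le\varepsilon/(2\tau R)$, with probability at least $1-e^{-t}$ every admissible $g$ satisfies*
$$\mathcal E(g)+\frac\varepsilon2\Gamma_w(g)\le\mathcal E(f)+\varepsilon\Gamma_w(f)+\frac{\varepsilon^2\|w\|^2}\tau+\frac{CL^2}{\tau n}\big[\mathcal N(\lambda)+r+k+t\big]+C\Delta(\lambda).\tag{3.1}$$
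*Suppose also that $\lambda_l(\bar K_i)\le M_2l^{-2\beta}$ for all $i,l$, where $\beta>1/2$, and put $s:=1/(2\beta)$. Then, with the same probability, every admissible $g$ satisfies*
$$\mathcal E(g)+\frac\varepsilon2\Gamma_w(g)\le\mathcal E(f)+\varepsilon\Gamma_w(f)+\frac{\varepsilon^2\|w\|^2}\tau+C_1\frac{r^{1-s}\varepsilon^{-s}+(\mu_2\wedge\mu_3)+r+k+t}n,\tag{3.2}$$
*where $C_1$ depends only on $L,\tau,R,M_2,\beta$.*

The terms of (3.1) have the following meaning. Those containing $w$ are the bias due to the penalty. A function with small $\Gamma_w$ has little mass outside $J$, and its components in $J$ are nearly parallel to the vectors $T_jw$. The small changes of direction cost $\mathcal N(\lambda)/n$, as they would for a single kernel machine. The choice of the lengths is a convex aggregation problem and costs $\Delta(\lambda)$. Neither step requires recovering the components from their sum, which is why incoherence is not needed.

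To compare with (1.3), take $w$ from Theorem 1(i), $J=J_f$ and $r=k=d$. For $\varepsilon\ge50L\sqrt{\log(eN/d)/n}$, on the event $\|\hat f^\varepsilon\|_{\ell_1}\le R$, (2.1) and (3.2) give
$$\mathcal E(\hat f^\varepsilon)+\frac\varepsilon2\sum_{j\notin J_f}\|\hat f_j^\varepsilon\|_j\le\mathcal E(f)+\frac{\zeta(f)d\varepsilon^2}{\tau\kappa}+C_1\frac{d^{1-s}\varepsilon^{-s}+3d+t}n.\tag{3.3}$$
For $\varepsilon\ge n^{-1/2}$ and $t=A\log N$, this remainder is at most a constant times that of (1.3). Indeed, $\zeta(f)\ge1$, so $d/n\le\zeta(f)d\varepsilon^2$. If $d\le\sqrt n$, then $\varepsilon\ge\mu_3/n$ and $d^{1-s}\varepsilon^{-s}\le\mu_3$, and $\mu_3/n$ is the first remainder term of (1.3). If $d>\sqrt n$, then $d^{1-s}\varepsilon^{-s}\le d$. For bounded $\zeta(f)$, the best choice of $\varepsilon$ in (3.3) yields a remainder of order
$$\frac{d^{(4\beta-1)/(4\beta+1)}}{n^{4\beta/(4\beta+1)}}+\frac{d\log(eN/d)+t}n.$$

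For an example outside the scope of (1.3), suppose that the kernels in $J$ form one family. Let $f$ have a certificate of bounded norm with $\|T_jw\|_j\le1/2$ outside $J$. Then (3.2), with $k=1$ and the best $\varepsilon$, gives a remainder of order $n^{-4\beta/(4\beta+1)}+(d+\log N+t)/n$. Neither the nonparametric term nor $\log N$ is multiplied by $d$.

**Proof.** Let $g$ be admissible. Put $h:=g-f$ and
$$\varphi_g:=2\big(\ell\bullet g-\ell\bullet\tfrac{f+g}2\big).$$
Admissibility and the triangle inequality give $P_n\varphi_g+\varepsilon\|g\|_{\ell_1}\le\varepsilon\|f\|_{\ell_1}$. By A2,
$$P\varphi_g\ge\mathcal E(g)-\mathcal E(f)+\frac\tau2\|h\|^2.$$
Moreover,
$$\|g\|_{\ell_1}-\|f\|_{\ell_1}=\Gamma_w(g)-\Gamma_w(f)+\langle w,h\rangle,\qquad-\varepsilon\langle w,h\rangle\le\frac{\varepsilon^2\|w\|^2}\tau+\frac\tau4\|h\|^2.$$

Let $\mathcal G$ be the set of tuples $(g_1,\dots,g_N)$ with $\sum_j\|g_j\|_j\le R$. For such a tuple write
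$$g=\sum_jg_j,\qquad h=g-f,\qquad u_j:=T_jw,\qquad\Gamma_j:=\|g_j\|_j-\langle u_j,g_j\rangle_j.$$
The preceding relations imply
$$\mathcal E(g)+\frac\varepsilon2\Gamma_w(g)\le\mathcal E(f)+\varepsilon\Gamma_w(f)+\frac{\varepsilon^2\|w\|^2}\tau+Z,\tag{3.4}$$
where
$$Z:=\sup_{\mathcal G}\Big\{(P-P_n)\varphi_g-\frac\tau4\|h\|^2-\frac\varepsilon2\sum_j\Gamma_j\Big\}.$$

Let $(q,\eta)$ be either $(d,0)$ or $(pr,4R^2/(p+1))$, according to which choice attains $\Delta(\lambda)$. Put $\Lambda:=100L^2/(\tau n)$. Apply Lemma 4, split $\mathcal G$ as in Lemma 5, and sum the bounds of Lemma 6 over the pieces. This gives
$$\mathbb Ee^{Z/(8\Lambda)}\le2\cdot4^r\binom dq\exp\Big\{k+\frac{q+1}2+\mathcal N(\lambda)+\frac{\tau\lambda\eta}{64\Lambda}\Big\}.$$
Since $\log\binom dq\le q\log(ed/q)$, Markov's inequality shows that, with probability at least $1-e^{-t}$,
$$Z\le8\Lambda\Big[2r+2q\log\frac{ed}q+\mathcal N(\lambda)+k+2+t\Big]+\frac{\tau\lambda\eta}8.$$
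Together with (3.4), this proves (3.1).

We turn to (3.2). For a convex combination $Q=\sum_ic_i\bar K_i$, subadditivity and Hölder's inequality give
$$\mathcal N_Q(\lambda)\le\sum_i\int_0^\infty\Big(1\wedge\frac{c_iM_2}{\lambda x^{2\beta}}\Big)dx\le\frac{r^{1-s}(M_2/\lambda)^s}{1-s}.$$
Given $\mu>0$, take $\lambda:=(r^{2\beta-1}\mu^{-2\beta})\wedge\varepsilon/(2\tau R)$. Then $\mathcal N(\lambda)\lesssim\mu+r^{1-s}\varepsilon^{-s}$. It remains to check that $\Delta(\lambda)\lesssim\mu/n$ for $\mu=\mu_2\wedge\mu_3$.

This is immediate if $\mu=d$. If $\mu=\mu_3$, take $p=0$ and note that $\lambda\le\mu/n$. In the remaining case, $\mu^{2\beta+2}=nr^{2\beta}b$ with $b:=\log(e+d/\mu_0)\ge1$, and $\mu_0\le\mu\le d$. Take $p:=\lfloor\mu/(rb)\rfloor$. Then
$$\frac\lambda{p+1}\le\frac{r^{2\beta}b}{\mu^{2\beta+1}}=\frac\mu n.$$
Since $x\log(ed/x)$ increases on $[0,d]$, we also have
$$pr\log\frac{ed}{pr}\le\frac\mu b\Big(1+\log b+\log\frac d{\mu_0}\Big)\le2\mu.$$
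This proves (3.2). ∎

## 4 Optimality of the remainder

Fix $\beta>1/2$, $B\ge2$ and integers $1\le r\le d$ with $r\le\sqrt n$. Then $r\le\mu_2\wedge\mu_3$. At $r\asymp\sqrt n$ we have $\Psi\asymp n^{-1/2}$, so the lower bound below also rules out rates faster than $n^{-1/2}$ for larger $r$.

A *$(d,r)$-ensemble* consists of a probability space $(S,\Pi)$ and a dictionary of $N=d$ kernels that satisfies A4 with $J=\{1,\dots,d\}$ and $\lambda_l(\bar K_i)\le l^{-2\beta}$. Let $\mathcal F_B$ be the set of $f$ with $\|f\|_{\ell_1}\le1$ that have a certificate of norm at most $B$.

**Theorem 3** *Let $Y\in\{-1,1\}$ and let $\ell$ be the quadratic or the logit loss. There are constants $c,C_2,D>0$, depending only on $\beta$, such that the following holds with*
$$\varepsilon:=Dr^{2\beta-1}(\mu_1\wedge\mu_3)^{-2\beta}.$$

*(i) For every $(d,r)$-ensemble, every conditional law of $Y$, every $f\in\mathcal F_B$ and every $t>0$, a minimizer $g$ of $F_n$ over $\{\|g\|_{\ell_1}\le4\}$ satisfies, with probability at least $1-e^{-t}$,*
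$$\mathcal E(g)\le\mathcal E(f)+C_2(\Psi+t/n).$$

*(ii) If $f_*\in\mathcal F_B$, the unconstrained estimator satisfies $\mathcal E(\hat f^\varepsilon)\le C_2(\Psi+t/n)$ with probability at least $1-e^{-t}-e^{-\mu_3}$.*

*(iii) There is a $(d,r)$-ensemble such that every estimator $\tilde f$, even one that knows $\Pi$, satisfies*
$$\sup_{P:\,f_*\in\mathcal F_B}\mathbb P\{\mathcal E(\tilde f)\ge c\Psi\}\ge1/7.$$

The regularization parameter depends on $\beta$, $r$ and $B$, but not on the number of kernels. Parts (i) and (ii) use the loss only through A1 and A2. Part (iii) concerns the worst ensemble; particular dictionaries may be easier.

**Proof.** (i) Use (3.2) with $R=4$ and $k=1$. Assumption A3 is vacuous. Take $D:=5C_1+1$ and put $\varepsilon_0:=\varepsilon/D$. Then
$$r^{1-s}\varepsilon_0^{-s}=\mu_1\wedge\mu_3,\qquad\varepsilon_0\ge\mu_3/n.$$
If $\mu_1\le\mu_3$, then $\varepsilon_0^2B^2=\mu_1/n$, and we take $w$ to be the certificate of $f$. If $\mu_1>\mu_3$, then $\varepsilon_0=\mu_3/n=\Psi$, and we take $w=0$, for which $\Gamma_w(f)\le1$. In both cases (3.2) gives the claim.

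(ii) Apply (3.2) with $f=f_*$, $w=0$ and $t=\mu_3$. With probability at least $1-e^{-\mu_3}$, every admissible $g$ satisfies
$$\frac\varepsilon2\|g\|_{\ell_1}\le\varepsilon+5C_1\mu_3/n<2\varepsilon.$$
The convex function $F_n$ is nonincreasing along the segment from $f_*$ to its minimizer $\hat f^\varepsilon$. If $\|\hat f^\varepsilon\|_{\ell_1}>4$, this segment would contain an admissible point of norm 4, a contradiction. So the constraint in (i) is inactive, and (i) applies.

(iii) *The design.* Let $\Pi$ be uniform on $[0,1]^r$. Put $\phi_{il}(x):=\sqrt2\cos(\pi lx_i)$, $\nu_l:=c_0l^{-2\beta}$ and
$$\bar K_i(x,x'):=\frac12+\sum_{l\ge1}\nu_l\phi_{il}(x)\phi_{il}(x').$$
Here $c_0=c_0(\beta)\le1/4$ is small enough that $\bar K_i(x,x)\le1$ and $\lambda_l(\bar K_i)\le l^{-2\beta}$. The functions $e_0:=1/\sqrt2$ and $e_{il}:=\sqrt{\nu_l}\phi_{il}$ form an orthonormal basis of $\mathcal H_{\bar K_i}$. With $\delta:=c_0/(8\sqrt n)$, consider the functions
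$$f_\omega:=\frac14+\delta\sum_{i\le r}\sum_{l\le m}\omega_{il}\phi_{il},\qquad\omega\in\{-1,1\}^{rm}.$$

*Reduction to a cube.* Suppose that, for some dictionary, all $f_\omega$ belong to $\mathcal F_B$ and $\|f_\omega\|_{\ell_1}\le1/2$. Let $\mathbb P\{Y=1|X\}$ equal $(1+f_\omega)/2$ for the quadratic loss and $(1+e^{-f_\omega})^{-1}$ for the logit loss, so that $f_*=f_\omega$.

These probabilities lie in $[1/4,3/4]$ and are $\frac12$-Lipschitz functions of $f_\omega$. The Kullback–Leibler divergence between the sample laws at neighboring vertices is therefore at most $16n\delta^2/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that any estimator of $\omega$ has expected Hamming error at least $rm/4$ at some vertex. At that vertex its error is at least $rm/8$ with probability at least $1/7$.

Let $\bar f$ be $\tilde f$ truncated to $[-1,1]$. The conditional risk is convex, and strongly convex on $[-1,1]$, so $\mathcal E(\tilde f)\gtrsim\|\bar f-f_\omega\|^2$. Estimating $\omega_{il}$ by the sign of $\langle\bar f,\phi_{il}\rangle$, we get, for some $c'=c'(\beta)>0$,
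$$\max_\omega\mathbb P\{\mathcal E(\tilde f)\ge c'rm/n\}\ge1/7.\tag{4.1}$$
Since $n\Psi\le(\mu_1\wedge\mu_3)+(\mu_2\wedge\mu_3)$, it is enough to realize a cube whose dimension is of the order of the larger of these two terms.

*The term $\mu_1\wedge\mu_3$.* If this term is the larger one, then $m:=\lfloor(\mu_1\wedge\mu_3)/r\rfloor\ge1$. Also,
$$m^{4\beta+1}\le nB^2/r^3,\qquad m^{2\beta+1}\le n/r^2.$$
Let the dictionary consist of $\bar K_1,\dots,\bar K_r$, with repetitions, and put
$$v:=1+2r\delta\sum_{i\le r}\sum_{l\le m}\omega_{il}\phi_{il}/\nu_l.$$
Then $f_\omega=(2r)^{-1}\sum_iT_{\bar K_i}v$ and $\|v\|^2\le1+B^2/16$. The quantity
$$a^2:=\|T_{\bar K_i}v\|_{\bar K_i}^2=\frac12+4r^2\delta^2\sum_{l\le m}\nu_l^{-1}\in[1/2,1]$$
does not depend on $i$. Hence $w:=v/a$ is a dual vector with $\|w\|\le B$, and $\|f_\omega\|_{\ell_1}\le a/2=\langle w,f_\omega\rangle$. So (4.1) applies, with $rm\ge(\mu_1\wedge\mu_3)/2$.

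*The term $\mu_2\wedge\mu_3$.* If $d=1$, this term does not exceed the previous one. If $2\le d<2r$, replace $r$ by $\lfloor d/2\rfloor\ge d/3$. This loses at most a factor 3, and the resulting families can be split to obtain $r$ of them. So assume $d':=d/r\ge2$, and put $n':=n/r^2\ge1$.

Suppose that positive integers $p,b$ satisfy
$$p2^b\le d',\qquad(pb)^{2\beta+2}\le n'b.\tag{4.2}$$
Put $m:=pb$ and divide $\{1,\dots,m\}$ into $p$ blocks of size $b$. For every $i$, every block $I$ and every choice of signs, let $\alpha:=b^{-1/2}\sum_{l\in I}\pm e_{il}$. Include in the dictionary the kernel
$$K_\alpha:=\tfrac12\bar K_i+\tfrac14(e_0\otimes\alpha+\alpha\otimes e_0).$$
As $e_0$ and $\alpha$ are orthonormal in $\mathcal H_{\bar K_i}$, we have $\frac14\bar K_i\preceq K_\alpha\preceq\frac34\bar K_i$. There are $rp2^b\le d$ such kernels, and we add repetitions to reach $d$.

For the constant function $w=2$,
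$$T_{K_\alpha}w=\frac12+\frac\alpha{2\sqrt2},\qquad\|T_{K_\alpha}w\|_{K_\alpha}^2=\langle w,T_{K_\alpha}w\rangle=1.$$
Consequently, if $\bar\alpha$ is in the convex hull of the functions $\alpha$, then $\frac14+\bar\alpha/(4\sqrt2)$ has $\ell_1$-norm $1/2$ and certificate $w$. This hull contains every sum $\sum_{i\le r,l\le m}c_{il}e_{il}$ with $|c_{il}|\le1/(rp\sqrt b)$. By (4.2),
$$\frac{\sqrt{\nu_m}}{4\sqrt2\,rp\sqrt b}=\frac{\sqrt{c_0b}}{4\sqrt2\,rm^{\beta+1}}\ge\sqrt{\frac{c_0}{32n}}\ge\delta.$$
Thus every $f_\omega$ is obtained in this way, and (4.1) applies.

It remains to choose $p$ and $b$. With $m_0:=(n')^{1/(2\beta+2)}$,
$$\frac{\mu_2\wedge\mu_3}r=\min\Big\{d',\ \big[n'\log(e+d'/m_0)\big]^{1/(2\beta+2)},\ (n')^{1/(2\beta+1)}\Big\}.$$
If $d'\le4m_0$, take $b=1$ and $p=1\vee\lfloor d'/4\rfloor$. Then (4.2) holds and $m\ge d'/8$. Otherwise take
$$b:=\big\lfloor\log_2(d'/m_0)\wedge(n')^{1/(2\beta+1)}\big\rfloor,\qquad x:=(n'b)^{1/(2\beta+2)},\qquad p:=\lfloor x/b\rfloor.$$
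Here $1\le b\le x$ and $1\le p\le m_0$, so (4.2) holds and $m\ge x/2$. Note that $\log_2y\ge\log(e+y)$ for $y\ge4$. In both cases, therefore, $rm\ge(\mu_2\wedge\mu_3)/8$. ∎

## 5 Appendix

We keep the notation of the proof of Theorem 2. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, independent of the data. For $\mathcal A\subset\mathcal G$, define
$$G(\mathcal A):=\sup_{\mathcal A}\Big\{\frac{5L}n\sum_{i=1}^n\gamma_ih(X_i)-\frac\tau8P_nh^2-\frac\varepsilon4\sum_j\Gamma_j\Big\}.$$
By separability, all suprema can be taken over countable sets.

Processes with a negative quadratic term were used by Liang, Rakhlin and Sridharan (2015). For their exponential moments, and for comparisons with midpoints, see Kanade, Rebeschini and Vaškevičius (2022). The contraction step in the next lemma is that of Ledoux and Talagrand (1991, proof of Theorem 4.12).

**Lemma 4** *For all $\theta>0$, $\ \mathbb Ee^{\theta Z}\le\mathbb Ee^{2\theta G(\mathcal G)}$.*

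**Proof.** With $\psi_g:=\varphi_g-\tau h^2/8$,
$$Z=\sup_{\mathcal G}\Big\{(P-P_n)\psi_g-\frac\tau8(P+P_n)h^2-\frac\varepsilon2\sum_j\Gamma_j\Big\}.$$
By Jensen's inequality, the exponential moment can only increase if $P$ is replaced by the empirical distribution $P_n'$ of an independent sample. Exchanging paired observations leaves $P_n+P_n'$ unchanged, so independent Rademacher signs $\sigma_i$ may be inserted in the first term. Splitting the supremum in two and using the Cauchy–Schwarz inequality, we get
$$\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(2\theta\sup_{\mathcal G}\Big\{\frac1n\sum_i\sigma_i\psi_g(X_i,Y_i)-\frac\tau8P_nh^2-\frac\varepsilon4\sum_j\Gamma_j\Big\}\Big).$$

As a function of $h(X_i)$, the quantity $\psi_g(X_i,Y_i)$ vanishes at zero. It is Lipschitz with constant $3L+\tau M/2\le L':=5L\sqrt{2/\pi}$, and extends to $\mathbb R$ with the same constant. We claim that it may be replaced by $L'h(X_i)$, one index at a time.

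Indeed, let $A$ and $x$ be bounded functions on a set, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Define $a,x_0$ by $\sup(A\pm x)=a\pm x_0$. Then $A\le a-|x-x_0|$, so $\sup(A\pm\psi(x))\le a\pm\psi(x_0)$. Hence, for a random sign $\sigma$,
$$\mathbb Ee^{\sup(A+\sigma\psi(x))}\le e^a\cosh\psi(x_0)\le e^a\cosh x_0=\mathbb Ee^{\sup(A+\sigma x)},$$
which proves the claim.

Finally, take $\sigma_i=\operatorname{sign}\gamma_i$. Then $L'\sigma_i=\mathbb E(5L\gamma_i|\sigma)$, and Jensen's inequality completes the proof. ∎

For a space of functions $V$, a kernel $Q$ and $\eta\ge0$, let $\mathcal G(V,Q,\eta)$ consist of the tuples in $\mathcal G$ for which
$$\sum_{j\in J}g_j=v+g'\quad\text{with}\quad v\in V,\qquad\|g'\|_Q^2\le8R\sum_{j\in J}\Gamma_j+\eta.\tag{5.1}$$
The next lemma applies Maurey's sampling argument within each family. Lecué (2013) used that argument to analyze empirical risk minimization in convex aggregation.

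**Lemma 5** *Let $(q,\eta)=(d,0)$, or let $(q,\eta)=(pr,4R^2/(p+1))$ with an integer $0\le p\le d/r$. Then $\mathcal G$ is the union of at most $4^r\binom dq$ nonrandom sets $\mathcal G(V,Q,\eta)$ with $\dim V\le q$ and $Q\in\operatorname{conv}\{\bar K_i\}$.*

**Proof.** Let $V$ range over the spans of $q$ of the functions $u_j$, $j\in J$. Let $Q=\sum_i(n_i/2r)\bar K_i$, where the $n_i$ are positive integers with sum $2r$. There are at most $4^r$ such kernels.

Given a tuple in $\mathcal G$, put $\theta_j:=\|g_j\|_j$ and $\Theta_i:=\sum_{j\in J_i}\theta_j$. Since $\sum_i\Theta_i\le R$, we can choose the integers so that $n_i\ge r\Theta_i/R$.

Since $\|u_j\|_j\le1$, we have $\|g_j-\theta_ju_j\|_j^2\le2\theta_j\Gamma_j$. By A4 and the Cauchy–Schwarz inequality, $y_i:=\sum_{j\in J_i}(g_j-\theta_ju_j)$ satisfies
$$\|y_i\|_{\bar K_i}^2\le2\Theta_i\sum_{j\in J_i}\Gamma_j.$$

Next we approximate $z_i:=\sum_{j\in J_i}\theta_ju_j$. If $\eta=0$ or $\Theta_i=0$, put $v_i:=z_i$. Otherwise let $\xi,\xi_1,\dots,\xi_p$ be independent, each equal to $\Theta_iu_j$ with probability $\theta_j/\Theta_i$, $j\in J_i$. Then
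$$\mathbb E\Big\|z_i-\frac{\xi_1+\dots+\xi_p}{p+1}\Big\|_{\bar K_i}^2=\frac{p\,\mathbb E\|\xi-z_i\|_{\bar K_i}^2+\|z_i\|_{\bar K_i}^2}{(p+1)^2}\le\frac{\Theta_i^2}{p+1}.$$
So some combination $v_i$ of at most $p$ of the $u_j$ satisfies $\|z_i-v_i\|_{\bar K_i}^2\le\Theta_i^2/(p+1)$.

In all cases, $\|z_i-v_i\|_{\bar K_i}^2\le\Theta_i^2\eta/(4R^2)$, and $v:=\sum_iv_i$ lies in one of the spaces $V$. By (1.5), the function $g':=\sum_i(y_i+z_i-v_i)$ satisfies
$$\|g'\|_Q^2\le\sum_i\frac{4r\Theta_i}{n_i}\Big(2\sum_{j\in J_i}\Gamma_j+\frac{\Theta_i\eta}{4R^2}\Big)\le8R\sum_{j\in J}\Gamma_j+\eta.\qquad∎$$

The last lemma relies on three properties of Gaussian measure.

**G1.** If $\Phi$ is $a$-Lipschitz, then $\mathbb P\{\Phi(\gamma)>\mathbb E\Phi(\gamma)+ax\}\le e^{-x^2/2}$ for $x>0$.

**G2.** For closed convex symmetric sets $A,A'$, we have $\mathbb P\{\gamma\in A\cap A'\}\ge\mathbb P\{\gamma\in A\}\mathbb P\{\gamma\in A'\}$ (Royen, 2014).

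**G3.** For a Borel set $A$, we have $\mathbb E\exp(\operatorname{dist}(\gamma,A)^2/4)\le1/\mathbb P\{\gamma\in A\}$ (Maurey, 1991).

The idea of projecting the noise off a relevant subspace is taken from Dalalyan, Hebiri and Lederer (2017). Thresholds of order $\sqrt{\log(eN/k)/n}$ that do not depend on the confidence level were obtained for the Lasso by Bellec, Lecué and Tsybakov (2018).

**Lemma 6** *If $\dim V\le q$ and $0<\lambda\le\varepsilon/(2\tau R)$, then*
$$\mathbb E\exp\frac{G(\mathcal G(V,Q,\eta))}{4\Lambda}\le2\exp\Big\{k+\frac{q+1}2+\mathcal N_Q(\lambda)+\frac{\tau\lambda\eta}{64\Lambda}\Big\}.$$

**Proof.** Let $e_1,\dots,e_m$ be the $\mathcal H_Q$-orthonormal eigenfunctions of $T_Q$ with eigenvalues above $\lambda$. Their orthogonal complement in $\mathcal H_Q$ has kernel $Q':=Q-\sum_{l\le m}e_l\otimes e_l$. With $\rho(x):=Q'(x,x)$,
$$m+\Pi\rho/\lambda=\mathcal N_Q(\lambda).$$

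Condition on the design, and identify functions with their vectors of values in $\mathbb R^n$. Let $U\subset\mathbb R^n$ be spanned by $f$, $V$, $e_1,\dots,e_m$ and the coordinate vectors of those $i$ for which $\rho(X_i)>n\lambda$. Let $\pi$ be the orthogonal projector on $U$, and $\pi^\perp:=I-\pi$. For a kernel $K$, define the seminorm
$$|z|_K:=\sup_{\|g\|_K\le1}(\pi^\perp z)\cdot g.$$
Its square is the quadratic form of the Gram matrix of $K$, evaluated at $\pi^\perp z$.

We have $|z|_Q=|z|_{Q'}$, and $\pi^\perp z$ vanishes at the coordinates where $\rho(X_i)>n\lambda$. Thus $\mathbb E_\gamma|\gamma|_Q^2$ is at most the sum of $\rho(X_i)$ over the other coordinates, and
$$\mathbb E_\gamma\Big(|\pi\gamma|^2+\frac{|\gamma|_Q^2}{n\lambda}\Big)\le\hat m:=1+q+m+\sum_{i=1}^n\Big(1\wedge\frac{\rho(X_i)}{n\lambda}\Big).$$

The Gram matrix of $K_j$ has trace at most $n$. Hence $|\cdot|_{K_j}$ is $\sqrt n$-Lipschitz and $\mathbb E_\gamma|\gamma|_{K_j}\le\sqrt n$. By G1, $|\gamma|_{K_j}$ exceeds $\frac52\sqrt{n\log(eN/k)}$ with probability at most $k/(2N)$. Consider the set
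$$A:=\Big\{z:\ |\pi z|^2+\frac{|z|_Q^2}{n\lambda}\le2\hat m,\quad|z|_{K_j}\le\tfrac52\sqrt{n\log(eN/k)}\ \text{ for all }j\notin J\Big\}.$$
By Markov's inequality and G2,
$$\mathbb P_\gamma\{\gamma\in A\}\ge\tfrac12\big(1-k/(2N)\big)^N\ge\tfrac12e^{-k}.$$

For $z\in A$ and a tuple satisfying (5.1),
$$\gamma\cdot h=(\gamma-z)\cdot h+(\pi z)\cdot h+(\pi^\perp z)\cdot g'+\sum_{j\notin J}(\pi^\perp z)\cdot g_j.$$
The inequality $5Lxy/n\le\Lambda x^2+\tau y^2/(16n)$ gives
$$\frac{5L}n\big[(\gamma-z)\cdot h+(\pi z)\cdot h\big]\le\Lambda|\gamma-z|^2+\Lambda|\pi z|^2+\frac\tau8P_nh^2.$$
The same inequality, (5.1) and the condition on $\lambda$ give
$$\frac{5L}n(\pi^\perp z)\cdot g'\le\frac{\Lambda|z|_Q^2}{n\lambda}+\frac{\tau\lambda}{16}\|g'\|_Q^2\le\frac{\Lambda|z|_Q^2}{n\lambda}+\frac\varepsilon4\sum_{j\in J}\Gamma_j+\frac{\tau\lambda\eta}{16}.$$
For $j\notin J$, A3 gives
$$\frac{5L}n(\pi^\perp z)\cdot g_j\le\frac\varepsilon4(1-\|u_j\|_j)\|g_j\|_j\le\frac\varepsilon4\Gamma_j.$$
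Adding these bounds and minimizing over $z\in A$, we obtain
$$G(\mathcal G(V,Q,\eta))\le\Lambda\operatorname{dist}(\gamma,A)^2+2\Lambda\hat m+\tau\lambda\eta/16.$$

By G3, the conditional exponential moment is at most $2\exp\{k+\hat m/2+\tau\lambda\eta/(64\Lambda)\}$. Finally, the $X_i$ are independent and $e^{x/2}\le1+x$ on $[0,1]$, so
$$\mathbb Ee^{\hat m/2}\le\exp\Big\{\frac{1+q+m}2+\frac{\Pi\rho}\lambda\Big\}\le\exp\Big\{\frac{q+1}2+\mathcal N_Q(\lambda)\Big\}.\qquad∎$$

## References

[1] Aronszajn, N. (1950), Theory of reproducing kernels, *Transactions of the American Mathematical Society*, **68**, 337–404.

[2] Bellec, P., Lecué, G. and Tsybakov, A. (2018), Slope meets Lasso: improved oracle bounds and optimality, *Annals of Statistics*, **46**, 3603–3642.

[3] Burger, M. and Osher, S. (2004), Convergence rates of convex variational regularization, *Inverse Problems*, **20**, 1411–1421.

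[4] Caponnetto, A. and De Vito, E. (2007), Optimal rates for the regularized least-squares algorithm, *Foundations of Computational Mathematics*, **7**, 331–368.

[5] Dalalyan, A., Hebiri, M. and Lederer, J. (2017), On the prediction performance of the Lasso, *Bernoulli*, **23**, 552–581.

[6] Fadili, J., Garrigos, G., Malick, J. and Peyré, G. (2019), Model consistency for learning with mirror-stratifiable regularizers, In: *AISTATS 2019*.

[7] Garrigos, G., Rosasco, L. and Villa, S. (2018), Sparse multiple kernel learning: support identification via mirror stratifiability, arXiv:1803.00783.

[8] Kanade, V., Rebeschini, P. and Vaškevičius, T. (2022), Exponential tail local Rademacher complexity risk bounds without the Bernstein condition, arXiv:2202.11461.

[9] Koltchinskii, V. and Yuan, M. (2008), Sparse recovery in large ensembles of kernel machines, In: *COLT 2008*.

[10] Koltchinskii, V. and Yuan, M. (2010), Sparsity in multiple kernel learning, *Annals of Statistics*, **38**, 3660–3695.

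[11] Lecué, G. (2013), Empirical risk minimization is optimal for the convex aggregation problem, *Bernoulli*, **19**, 2153–2166.

[12] Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

[13] Liang, T., Rakhlin, A. and Sridharan, K. (2015), Learning with square loss: localization through offset Rademacher complexity, In: *COLT 2015*.

[14] Maurey, B. (1991), Some deviation inequalities, *Geometric and Functional Analysis*, **1**, 188–197.

[15] Meier, L., van de Geer, S. and Bühlmann, P. (2009), High-dimensional additive modeling, *Annals of Statistics*, **37**, 3779–3821.

[16] Micchelli, C. and Pontil, M. (2005), Learning the kernel function via regularization, *Journal of Machine Learning Research*, **6**, 1099–1125.

[17] Raskutti, G., Wainwright, M. and Yu, B. (2012), Minimax-optimal rates for sparse additive models over kernel classes via convex programming, *Journal of Machine Learning Research*, **13**, 389–427.

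[18] Royen, T. (2014), A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions, *Far East Journal of Theoretical Statistics*, **48**, 139–145.

[19] Suzuki, T. (2012), PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model, In: *COLT 2012*.

[20] Suzuki, T. and Sugiyama, M. (2013), Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness, *Annals of Statistics*, **41**, 1381–1405.

[21] Suzuki, T., Tomioka, R. and Sugiyama, M. (2011), Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization, arXiv:1103.5201.

[22] Tan, Z. and Zhang, C.-H. (2019), Doubly penalized estimation in additive regression with high-dimensional data, *Annals of Statistics*, **47**, 2567–2600.

[23] Tsybakov, A. (2009), *Introduction to Nonparametric Estimation*, Springer.
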